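# Support Recovery in Sparse Classification: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a $k$-sparse binary classifier in dimension $p$ from $n$ Gaussian samples, with Gaussian noise of variance $\sigma^2$ added before the sign is taken. Bertsimas, Pauphilet and Van Parys proved that minimizing the empirical misclassification rate succeeds, with exponentially small error, beyond a threshold $n_0<C(2+\sigma^2)k\log(p-k)$. We give a short, self-contained proof of their theorem. It uses no trivariate orthant probability, no external concentration inequality and no optimization over the overlap between supports. Its only Gaussian input is that the direction of a standard planar Gaussian vector is uniform. The same argument gives explicit constants and lowers the threshold to $12\pi(k+\sigma^2\sqrt k)\log(p-k)$.

## 1. Introduction

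A basic question in sparse classification is how much data is needed to identify the relevant features. Given samples $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$ whose noisy labels come from a binary vector $w^\star$ with $k$ nonzero entries, a natural estimator solves

$$
\min_{w\in\{0,1\}^p}\ \frac1n\sum_{i=1}^n \mathbf 1\big(\operatorname{sign}(x_i^\top w)\neq y_i\big)\quad\text{s.t.}\quad \|w\|_0=k. \tag{1}
$$

For Gaussian data, Bertsimas et al. (2017, Theorem 4) showed that order $(2+\sigma^2)k\log(p-k)$ samples make $w^\star$ the unique solution of (1) with high probability. They obtain the law of the loss difference between a competitor and $w^\star$ from trivariate normal orthant probabilities, and then apply Hoeffding's inequality. A union bound yields one threshold for each possible overlap with $w^\star$. These thresholds are finally estimated and maximized.

Related guarantees appear in the literature on 1-bit compressed sensing. Scarlett and Cevher (2017) derived information-theoretic conditions for support recovery in particular regimes of sparsity and noise. In the present model, Mazumdar and Sangwan (2025) showed that $O((k+\sigma^2)\log p)$ samples suffice for a different estimator, which keeps the $k$ features most correlated with the labels. Their objective is linear in $w$, so they only need to rule out exchanges of one feature. That reduction is not available for (1). We know of no proof of the theorem on (1) besides the original one.

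**Contributions.** Our results are the following.

1. We prove the theorem of Bertsimas et al. from first principles. We keep their plan of comparing each support with the truth and taking a union bound, but remove its technical steps (Table 1). The main point is that a support with $d$ false features ties or beats the truth with probability at most $\rho^d$, for a single number $\rho$. The union bound is then a sum of powers of one quantity.
2. The simpler proof gives a stronger, explicit bound, in which the noise contributes $\sigma^2\sqrt k$ in place of $\sigma^2k$. In a separate complement, we show that the coefficient of $\sigma^2$ in our exponent is within a factor $4/\pi$ of the best possible.

**Table 1.** Ingredients of the two proofs.

| Step | Bertsimas et al. (2017) | This paper |
|---|---|---|
| Gaussian input | Trivariate orthant formula (cited) | Angle of a planar sector |
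| Tail bound | Hoeffding's inequality (cited) | Replace two probabilities by their geometric mean |
| Union bound | Estimate logarithms of binomial coefficients, then maximize over the overlap | $t+t^2+\dots+t^k\le kt$ for $0\le t\le1$ |
| Order of $n_0$ | $(k+\sigma^2k)\log(p-k)$ | $(k+\sigma^2\sqrt k)\log(p-k)$ |

**Structure.** Section 2 states and discusses the results. Appendix A contains the entire proof of the theorem. Appendix B proves the complement, which Appendix A does not use.

**Notation.** We write $\mathcal W$ for the set of vectors in $\{0,1\}^p$ with exactly $k$ ones. We set $\operatorname{sign}(z)=1$ for $z>0$ and $\operatorname{sign}(z)=-1$ otherwise. Logarithms are natural, and $0^0=1$.

## 2. Support recovery by minimizing the misclassification rate

### 2.1. Model and assumptions

Fix $1\le k<p$, $\sigma\ge0$ and $w^\star\in\mathcal W$. The labels are

$$
y_i=\operatorname{sign}(x_i^\top w^\star+\sigma\xi_i),\qquad i=1,\dots,n,
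$$

where the $(x_i,\xi_i)$ are independent standard Gaussian vectors in $\mathbb R^{p+1}$. Let $\hat y_i(w)=\operatorname{sign}(x_i^\top w)$ and

$$
\Delta(w,w^\star)=\frac1n\sum_{i=1}^n Z_i,\qquad Z_i=\mathbf 1\big(\hat y_i(w)\ne y_i\big)-\mathbf 1\big(\hat y_i(w^\star)\ne y_i\big). \tag{2}
$$

Ties count as failures, so the probability to be bounded is

$$
P_n=\mathbb P\big(\exists\, w\in\mathcal W\setminus\{w^\star\}\ \text{ s.t. }\ \Delta(w,w^\star)\le0\big).
$$

The Gaussian assumption enters through one classical fact, due to Sheppard (1899). We recall its planar proof, as in Goemans and Williamson (1995), in Appendix A.

**Lemma 1.** *Let $g$ be a standard Gaussian vector in $\mathbb R^{p+1}$, and let $u,v$ be nonzero vectors forming an angle $\varphi\in[0,\pi]$. Then*

$$
\mathbb P\big(\operatorname{sign}(g^\top u)\ne\operatorname{sign}(g^\top v)\big)=\varphi/\pi .
$$

### 2.2. Intuition and statement of the sufficient condition

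Against a fixed competitor $w$, each sample votes for the truth ($Z_i=1$), votes for the competitor ($Z_i=-1$), or abstains. Let $a$ and $b$ be the probabilities of the two votes. Each involves three signs, which is why trivariate formulas appear in the original proof.

However, only $a-b$ and $a+b$ are needed. The first is a difference of two misclassification probabilities, and the second is the probability that the two classifiers disagree. Lemma 1 gives both.

This leads to a factor $e^{-n/L}$ for each false feature of $w$, where

$$
L:=4\pi k\left(1+\frac{\sigma^2}{\sqrt{2k-1}}\right)\ \le\ 4\pi\big(k+\sigma^2\sqrt k\big). \tag{3}
$$

On the other side, a true feature can be exchanged for a false one in only $k(p-k)$ ways. Comparing these two numbers gives the result.

**Theorem 1.** *For all $1\le k<p$, $\sigma\ge0$ and $n\ge1$,*

$$
P_n\le k^2(p-k)\,e^{-n/L}.
$$

The theorem of Bertsimas et al. follows by weakening the constants.

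**Corollary 1.** *Assume $p\ge2k$. Let $n_0=L\log\big(k^2(p-k)\big)$ and $C=12\pi$.*

*(i) For every $n>n_0$,*

$$
P_n\le\exp\left(-\frac{n-n_0}{2\pi^2k(\sigma^2+2)}\right).
$$

*(ii) Unless $(p,k)=(2,1)$, where $n_0=0$, we have*

$$
0<n_0\le C\big(k+\sigma^2\sqrt k\big)\log(p-k)<C(2+\sigma^2)k\log(p-k).
$$

*(iii) For $\delta\in(0,1)$, we have $P_n\le\delta$ whenever*

$$
n\ge C(2+\sigma^2)k\log(p-k)+2\pi^2k(\sigma^2+2)\log(1/\delta).
$$

*If $k\ge3$, the factor $2\pi^2$ in (i) and (iii) can be replaced by $2\pi$.*

### 2.3. Discussion

When $\sigma^2\le\sqrt k$, Theorem 1 shows that (1) needs $O(k\log p)$ samples. This is the order obtained by Mazumdar and Sangwan (2025) for the correlation estimator. For large noise, the term $\sigma^2\sqrt k$ in the exponent is a property of (1) itself, as the next result shows.

**Proposition 1.** *Fix $1\le k<p$ and let $\theta_k=\arccos(1-1/k)$. Suppose that for every $\sigma$ there are positive numbers $A(\sigma)$ and $\Lambda(\sigma)$ such that $P_n\le A(\sigma)e^{-n/\Lambda(\sigma)}$ for all large $n$. Then*

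$$
\liminf_{\sigma\to\infty}\ \Lambda(\sigma)/\sigma^2\ \ge\ 2\pi k\theta_k .
$$

The coefficient of $\sigma^2$ in $L$ equals $4\pi k\tan(\theta_k/2)$. Its ratio to this lower bound is at most $4/\pi$ and tends to $1$ as $k\to\infty$.

Corollary 1 departs from the printed statement of Bertsimas et al. only in two cases where that statement cannot hold.

- For $(p,k)=(2,1)$, it asks for $0<n_0<0$. The probability bounds remain valid there, with $n_0=0$.
- Its closing reformulation in terms of $\delta$ has the factor $2\pi$, although inverting the bound in (i) gives $2\pi^2$. Corollary 1 proves the printed version for all $k\ge3$. For $k\le 2$ that version is false, whatever the value of $C$. Indeed, it would allow $\Lambda(\sigma)=2\pi k(\sigma^2+2)$ in Proposition 1 and so force $\theta_k\le1$, whereas $\theta_1=\pi/2$ and $\theta_2=\pi/3$.

The tools we use are classical. Lemma 2 below is the bound of Chernoff (1952) for three-valued variables. Its proof by geometric means, and the summation of a bound $\rho^d$ over distances $d$, follow the union–Bhattacharyya method of coding theory (Viterbi and Omura 1979). Controlling a loss difference by a disagreement probability is standard in statistical learning (Mammen and Tsybakov 1999). The variables $Z_i$ and the lower bound on their mean given by (5) already appear in Bertsimas et al.; we rederive that bound without their trivariate computation.

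## 3. Conclusion

The sufficient condition of Bertsimas, Pauphilet and Van Parys follows from three angles, a geometric mean and a sum of powers. The argument also improves the dependence on the noise by a factor of order $\sqrt k$. Proposition 1 concerns only the rate at which the error decays in $n$. We have not determined the exact sample size at which (1) begins to succeed.

## Appendix A. Proof of the sufficient condition

### A.1. Preliminary results on signs and votes

*Proof of Lemma 1.* Project $g$ onto a plane containing $u$ and $v$. By rotation invariance, the direction of the projection is uniform. Up to a null set, the two signs differ exactly on two opposite sectors, each of angle $\varphi$. These have total probability $2\varphi/(2\pi)$. ∎

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be independent, each equal to $1,-1,0$ with probabilities $a,b,c$, where $a+b+c=1$ and $a>b\ge0$. Then*

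$$
\mathbb P\Big(\sum_{i=1}^n Z_i\le0\Big)\le\exp\left(-n\,\frac{(a-b)^2}{2(a+b)}\right).
$$

*Proof of Lemma 2.* Let $r=\sqrt{ab}$, so that $b\le r$. An outcome with $j$ entries equal to $1$ and $m\ge j$ entries equal to $-1$ has probability

$$
a^jb^mc^{\,n-j-m}=r^{2j}b^{\,m-j}c^{\,n-j-m}\le r^{\,j+m}c^{\,n-j-m}.
$$

Summed over all $3^n$ outcomes, the right-hand side gives $(c+2r)^n$. The claim follows from $1-z\le e^{-z}$ and

$$
1-(c+2r)=(\sqrt a-\sqrt b)^2=\frac{(a-b)^2}{(\sqrt a+\sqrt b)^2}\ge\frac{(a-b)^2}{2(a+b)}.\qquad∎
$$

### A.2. One support against the truth

**Lemma 3.** *If $w\in\mathcal W$ has $d\ge1$ false features, then $\mathbb P\big(\Delta(w,w^\star)\le0\big)\le e^{-nd/L}$.*

*Proof of Lemma 3.* Put $\ell=w^\top w^\star=k-d$, $s=\sqrt{k^2-\ell^2}$ and $R=\sqrt{k(k+\sigma^2)}$.

The quantities $y_i$, $\hat y_i(w)$ and $\hat y_i(w^\star)$ are the signs of the inner products of $(x_i,\xi_i)$ with $(w^\star,\sigma)$, $(w,0)$ and $(w^\star,0)$. Let $\alpha$ and $\beta$ be the angles from the first of these vectors to the second and the third. Let $\theta$ be the angle between the last two. Then

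$$
\cos\alpha=\ell/R,\qquad\cos\beta=k/R,\qquad\cos\theta=\ell/k,
$$

so that $0\le\beta<\alpha\le\pi/2$ and $0<\theta\le\pi/2$.

For the variables in (2), let $a=\mathbb P(Z_i=1)$ and $b=\mathbb P(Z_i=-1)$. Lemma 1 gives

$$
a-b=\mathbb E[Z_i]=\frac{\alpha-\beta}{\pi},\qquad a+b=\mathbb P\big(\hat y_i(w)\ne\hat y_i(w^\star)\big)=\frac\theta\pi. \tag{4}
$$

Since the sine increases on $[\beta,\alpha]$, we have

$$
\alpha-\beta\ \ge\ \frac{\cos\beta-\cos\alpha}{\sin\alpha}=\frac{d}{\sqrt{s^2+k\sigma^2}}. \tag{5}
$$

Since $\theta/2\le\tan(\theta/2)$, we also have

$$
\theta\ \le\ \frac{2(1-\cos\theta)}{\sin\theta}=\frac{2d}{s}. \tag{6}
$$

Combining (4)–(6), and then using $\sqrt{2k-1}\le s\le k$, we obtain

$$
\frac{(a-b)^2}{2(a+b)}=\frac{(\alpha-\beta)^2}{2\pi\theta}\ \ge\ \frac{d}{4\pi\,(s+k\sigma^2/s)}\ \ge\ \frac dL .
$$

Lemma 2 completes the proof. ∎

### A.3. Proof of Theorem 1 and Corollary 1

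*Proof of Theorem 1.* Let $t=k(p-k)e^{-n/L}$. The claim is $P_n\le kt$, so we may assume $t\le1$. A vector of $\mathcal W$ with $d$ false features is obtained from $w^\star$ by $d$ exchanges of a true feature for a false one. Hence there are at most $(k(p-k))^d$ such vectors. By Lemma 3 and the union bound,

$$
P_n\le t+t^2+\dots+t^k\le kt.\qquad∎
$$

*Proof of Corollary 1.* Theorem 1 reads $P_n\le e^{-(n-n_0)/L}$. By (3), $L\le2\pi^2k(\sigma^2+2)$, which gives (i). If $k\ge3$, then $\sqrt{2k-1}>2$, so $L\le2\pi k(\sigma^2+2)$ and (i) holds with $2\pi$.

Since $k\le p-k$, we have $n_0\le3L\log(p-k)$. Moreover, $p-k\ge2$ unless $(p,k)=(2,1)$. Together with (3), this gives (ii). Part (iii), with either constant, follows from (i) and (ii). ∎

## Appendix B. Sharpness of the noise term

*Proof of Proposition 1.* We use the Cramér–Chernoff theorem (Chernoff 1952) in the following form. If the $Z_i$ are bounded and i.i.d., with $\mathbb E[Z_1]>0$ and $\mathbb P(Z_1<0)>0$, then

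$$
\lim_{n\to\infty}\mathbb P\Big(\sum_{i=1}^nZ_i\le0\Big)^{1/n}=\inf_{\lambda\ge0}\mathbb E\big[e^{-\lambda Z_1}\big].
$$

Take $w$ with one false feature, and keep the notation of Lemma 3. Then $\theta=\theta_k$, and as $\sigma\to\infty$,

$$
\alpha-\beta=\arcsin\frac kR-\arcsin\frac{k-1}R\sim\frac1{\sigma\sqrt k}.
$$

By (4), both $a$ and $b$ tend to $\theta_k/(2\pi)$. In particular $a>b>0$ for large $\sigma$, and

$$
h:=(\sqrt a-\sqrt b)^2=\frac{(a-b)^2}{(\sqrt a+\sqrt b)^2}\sim\frac1{2\pi k\theta_k\sigma^2}.
$$

The infimum above is attained at $e^\lambda=\sqrt{a/b}$ and equals $1-h$. Since $P_n\ge\mathbb P(\sum_iZ_i\le0)$, the hypothesis implies $1/\Lambda(\sigma)\le-\log(1-h)$. The result follows because $-\log(1-h)\sim h$ as $\sigma\to\infty$. ∎
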